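# Strongly Polynomial Maximum Flow in $m(\log n)^{O(\log\log n)}$ Expected Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a Las Vegas algorithm for the maximum flow problem in a directed network with $n$ vertices, $m$ arcs, and arbitrary nonnegative real capacities. The expected number of arithmetic operations and comparisons is $m(\log n)^{O(\log\log n)}$. If $m\ge n^{1+\epsilon}$ for a fixed $\epsilon>0$, it is $m\log^{O(1)}n$. The algorithm is strongly polynomial, and the best published bound of this kind for general networks is $O(nm)$. Our main tool is an adaptive length function on a network extended by randomly created links.

Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]; G.2.2 [**Discrete Mathematics**]

Additional Key Words and Phrases: Maximum flows, strongly polynomial algorithms

## 1. *Introduction*

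Time bounds for maximum flows and minimum cuts come in two kinds. A weakly polynomial bound assumes integral capacities of at most $U$ and may depend on $\log U$. A strongly polynomial bound counts arithmetic operations on arbitrary capacities. It depends only on the number of vertices $n$ and the number of arcs $m$. For many years the best bounds of both kinds were close to $nm$.

Goldberg and Rao [1998] separated the two by giving an $O(\min(n^{2/3},m^{1/2})\,m\log(n^2/m)\log U)$ algorithm. They asked whether a strongly polynomial algorithm can do as well. The weakly polynomial bound has since become almost linear [Chen et al. 2022] and then nearly linear [Wice 2026].

The strongly polynomial bound has moved much less. Orlin [2013], together with King et al. [1994], obtained $O(nm)$. Dadush et al. [2026] improve this for networks with few capacitated arcs or small treewidth, and list a general $O((nm)^{1-\epsilon})$ bound as an open problem. Table I summarizes these developments; $O^*$ hides powers of $\log n$.

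TABLE I. SELECTED MAXIMUM FLOW BOUNDS.

| Reference | Bound | Strongly polynomial | Randomized |
|---|---|---|---|
| Sleator and Tarjan [1983] | $O(nm\log n)$ | yes | no |
| Goldberg and Rao [1998] | $O^*(\min(n^{2/3},m^{1/2})m\log U)$ | no | no |
| King et al. [1994], Orlin [2013] | $O(nm)$ | yes | no |
| van den Brand et al. [2021] | $O^*((m+n^{3/2})\log U)$ | no | yes |
| Chen et al. [2022] | $m^{1+o(1)}\log U$ | no | yes |
| Wice [2026] | $m\log^{O(1)}(nU)$ | no | yes |
| this paper | $m(\log n)^{O(\log\log n)}$ | yes | yes |
| this paper, $m\ge n^{1+\epsilon}$ | $O^*(m)$ | yes | yes |

We prove a strongly polynomial expected time bound of
$$m(\log n)^{O(\log D)},\qquad\text{where}\quad D=2+\frac{\log n}{\log(2+m/n)}.$$
Thus, on networks with $m\ge n^{1+\epsilon}$, near-linear time needs no assumption on the capacities. On every network the overhead is $\exp(O((\log\log n)^2))$. By comparison, the dynamic data structures of Chen et al. [2022; 2024] have overhead $\exp(\log^{\Omega(1)}n)$ even for small capacities.

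We do not obtain polylogarithmic overhead on the sparsest networks. We also do not improve Wice's bound for polynomially bounded integers. We use his algorithm on such instances to construct the flow once its value is known.

The algorithm works in an uncapacitated network with supplies. It accumulates an auxiliary flow, shortens arcs as their flow grows, and contracts an arc when its flow is large. To find useful changes quickly, it adds artificial *links* that hold temporary imbalances. A link may be much wider than the path it replaces, but it is then created with a correspondingly small probability. This bounds the expected width of the links across any fixed cut. Such a bound suffices because correctness depends on only $O(m)$ cuts, all determined by the input.

Several ingredients come from earlier work.

- Adaptive lengths and the notion of volume are from Goldberg and Rao [1998].
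- Contraction, and the count of components with significant supply, follow Orlin [1993; 2013]. Chen et al. [2024] contract arcs of large auxiliary flow to maintain strongly connected components. Li [2026] and Li and Wice [2026] relate arc weights to potentials in a similar spirit.
- The hierarchy of balls and pivots follows Thorup and Zwick [2005], Andoni et al. [2020], and Forster et al. [2023]. The fractional routing inside balls adapts Rozhoň et al. [2022].
- Link creation combines sampling, as in Benczúr and Karger [1996], with lengthening of loaded edges, as in Garg and Könemann [2007]. Our pushes resemble the cycle updates of Kelner et al. [2013].

Section 2 gives definitions and the results we quote. Section 3 introduces links, and Section 4 presents the algorithm. Section 5 recovers the flow and supplies implementation details. Section 6 proves the time bound, and Section 7 lists open problems.

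## 2. *Background*

The input is a directed graph $(V,E)$, a source $s$, a sink $t$, and real capacities $u(a)\ge0$. We assume that there are no loops, parallel arcs, or isolated vertices. Flows are real valued. We charge unit time for an arithmetic operation, a comparison, a word operation, or a random bit. On rational input, all numbers computed will have polynomial size.

For a vector $h$ on directed edges, $\partial h$ is the vector of net outflows. We write $1_v$ and $1_e$ for unit vectors, and $b(X)$ for $\sum_{v\in X}b(v)$.

The *supply network* $G$ is an uncapacitated acyclic graph. Its nodes are the vertices of $V$ and one node $w_a$ for each $a\in E$. For $a=(i,j)$ it has the arcs $(w_a,i)$ and $(w_a,j)$. It also has the arc $(t,s)$. Put $b(w_a)=u(a)$, and let $-b(i)$ be the total capacity leaving $i\in V$. Let $F$ be the unknown maximum flow value, and put
$$b^*=b+F(1_s-1_t).$$

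A *solution* is a vector $h\ge0$ on the arcs of $G$ with $\partial h=b^*$. A maximum flow gives a solution: put the flow of $a=(i,j)$ on $(w_a,j)$ and the unused capacity on $(w_a,i)$. Conversely, a solution gives a feasible flow of value $F+h(t,s)$, which must be maximum.

A node set $X$ is *closed* if no arc of $G$ leaves it. Its *slack* is $-b^*(X)\ge0$. By the theorem of Gale [1957], a vector with sum zero equals $\partial h$ for some $h\ge0$ if and only if its sum on every closed set is nonpositive.

Take the source side of a minimum cut and add the nodes $w_a$ of the arcs inside it. The resulting set $X^*$ is closed, contains $s$ but not $t$, and has slack zero.

Let $N$ be the least power of two with $N>2m+n$, and let $L=\log_2N$. Then $G$ has at most $N$ nodes and at most $N$ arcs. We assume that $N$ exceeds a sufficiently large constant.

THEOREM 2.1 [WICE 2026]. *A maximum flow in a directed multigraph with $n$ vertices, $m$ arcs, and integral capacities at most $U$ can be found in $(m+n)\log^{O(1)}(n+U)$ expected time.*

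THEOREM 2.2 [ROZHOŇ AND GHAFFARI 2020]. *Suppose the vertices of an undirected graph have distinct $O(L)$-bit names. A deterministic distributed algorithm colors them with $O(L)$ colors so that each connected component of a color class has diameter $L^{O(1)}$. It uses $L^{O(1)}$ rounds and polynomial local computation.*

## 3. *Links and Length Functions*

This section describes a data structure that supplies short routes while lengths change.

A *point* is a node of $G$, a special *root* $o$, or a *center* created by the structure. Every point has a fixed *site*, which is a node. A node is its own site, and the site of $o$ is $t$.

An *edge* is an arc of $G$, called a *base edge*, or a *link* between two points. Links have a reference orientation but carry flow of either sign. An edge *crosses* a node set $X$ if exactly one of its ends has its site in $X$.

Each edge has a *width* $\omega(e)$, a *length* $\ell(e)$, and a *volume* $\omega(e)\ell(e)$, all powers of two. For a vector $\mu$ on links, put $\|\mu\|=\sum_f\ell(f)|\mu(f)|$. A base edge starts with width and volume one. A link keeps its width and length, and is *live* until it either *dies* or is *retired*.

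The algorithm of Section 4 acts on the structure in two ways. It may raise the width of a base edge, up to $N^9$, keeping its volume. It may also kill a live link.

Let $W$ be the current volume of the base edges plus the volume of all links ever created. We abandon the run as soon as $W>N^2$, or when it exceeds the time limit set in Section 6.

### 3.1. Buying links

A *support* for a proposed link $f$ is a walk of base edges and live links, with directions ignored. Its length is at most $\ell(f)$, and its ends have the same sites as the ends of $f$.

Let $\kappa=L^3$. An *attempt* to buy a set of supported links works as follows. Let $load(e)$ be the total width of the proposed links whose supports use $e$, counted with multiplicity. Put
$$\theta=\min\Bigl(1,\ \min_{e:\,load(e)>0}\frac{\kappa\,\omega(e)}{load(e)}\Bigr).$$
With probability $\theta$, create all the proposed links. Independently, *strike* each edge $e$ with probability $\theta\,load(e)/(\kappa\,\omega(e))$. A struck link dies. A struck base edge doubles its length and volume.

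LEMMA 3.1. *Every attempt creates a link or strikes an edge. Conditioned on the past, the following hold.*

(a) *The expected volume struck is at most $1/\kappa$ times the expected volume created.*

(b) *For any node set $X$, the expected width of the created links crossing $X$ is at most $\kappa$ times the expected width of the struck edges crossing $X$.*

PROOF. If $\theta<1$, some edge is struck with probability one. The expected volume struck is $(\theta/\kappa)\sum_e load(e)\ell(e)$, and the sum is at most the proposed volume. This proves (a). For (b), the support of a crossing link contains a crossing edge. Hence the proposed crossing width is at most the total load on crossing edges. □

### 3.2. Balls and pivots

We first need a local way to spread a point over nearby points.

LEMMA 3.2. *There is a power of two $\alpha=L^{O(1)}$ with the following property. Let $H$ be an undirected graph with $O(L)$-bit names and edge lengths at least $N^{-9}$, and let $0<\rho\le N^2$. One can assign to each vertex $v$ a probability vector $\pi_\rho(v)$ such that*

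(a) *it has at most $\alpha$ nonzero entries, all within distance $\alpha\rho$ of $v$;*

(b) $\|\pi_\rho(u)-\pi_\rho(v)\|_1\le\alpha\,dist(u,v)/\rho$;

(c) *it is determined by the subgraph within distance $\alpha\rho$ of $v$, and can be computed in time polynomial in $L$ and the size of that subgraph.*

PROOF. Join vertices at distance at most $2\rho$ and apply Theorem 2.2. Call the monochromatic components *clusters*, and represent each by its vertex of least name. At $v$, give cluster $C$ the weight $\max(0,1-dist(v,C)/\rho)$.

At most one cluster of each color has positive weight, and the weights sum to at least one. The weight vectors of $u$ and $v$ differ by $O(L)\,dist(u,v)/\rho$ in the 1-norm. Normalizing them at most doubles this difference. Round the entries to multiples of $N^{-12}$, preserving their sum and their zeros. This preserves (b), since $dist(u,v)/\rho\ge N^{-11}$ for $u\ne v$. The bounds on diameter and rounds give (a) and (c). □

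The points other than $o$ are divided into *levels*. The set $V_0$ consists of the nodes $w_a$, and $V_1=V$. For $i\ge1$, the set $V_{i+1}$ consists of the centers created at level $i$. Base edges have level zero, and a link has the level for which it is created.

Fix a sufficiently large constant $c$. Let $\nu_1$ be the least power of two that is at least $\max(m/n,(4\alpha^2L^6)^c)$. Let $k_i$ be the largest power of four with $k_i^c\le\nu_i$, and put $\nu_{i+1}=\nu_i\sqrt{k_i}$. Then $k_i\ge\alpha^2L^6$ and $\nu_{i+1}\ge\nu_i^{1+1/(3c)}$. Hence the largest index $d$ with $\nu_d\le N^2$ satisfies
$$d=O(\log D)=O(\log L).$$

Fix a level $i\ge1$, and write $\nu=\nu_i$ and $k=k_i$. The level has four kinds of links: *direct links*, *spokes*, *pivot links*, and *carriers*. Distances and balls $B(v,r)$ refer to the undirected graph on $V_i$ formed by the live direct links.

Each $v\in V_i$ has a *radius* $r(v)$, a *pivot* $p(v)\in V_{i+1}\cup\{o\}$, and a pivot link from $v$ to $p(v)$. This link has length $8r(v)$ and volume $2^j\nu$, where $j$ counts the pivot links of $v$ that have died. When $v$ is created or its pivot link dies, we set $r(v)=N^2$ and $p(v)=o$. The new pivot link is then *free*: it is created without an attempt.

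A *settled* point $v$ stores its ball $B(v)=B(v,r(v))$. A new point is unsettled. A settled point $v$ becomes unsettled when its pivot link changes, or when a direct link is created or dies at a point of $B(v)$.

**Rule 1.** Take an unsettled point $v$, and let $r=r(v)$. If $|B(v,2r)|<k$, settle $v$. Otherwise consider the $k$ points nearest to $v$, including $v$.

- If one of them has a live spoke of length $2r$, attempt to buy a pivot link of length $4r$ from $v$ to the center of that spoke. Its support is a shortest path followed by the spoke. On success, retire the old pivot link, update $p(v)$, and set $r(v)=r/2$.
- Otherwise, in one attempt, try to buy $k$ spokes from these points to a new center with the site of $v$. Each has length $2r$ and volume $\nu$, and is supported by a shortest path to $v$.

Creating a point of $V_{i+1}$ adds $k_i\nu_i\ge\nu_{i+1}$ to $W$. Thus no level above $d$ is ever used.

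A radius is halved only if $B(v,2r)$ contains a second point. Direct links will have length at least $N^{-9}$, so radii are at least $N^{-9}/4$. All edges in this section have lengths in $[N^{-9},64N^2]$. In particular, there are $O(L)$ possible lengths and radii.

LEMMA 3.3. *Each stored ball is correct and has fewer than $k$ points. Each point lies in $O(kL)$ stored balls.*

PROOF. A ball can change only through a change that unsettles its owner. Now consider the settled points of radius $r$ whose balls contain a given point. When the last of them, say $v$, was settled, all of them lay in $B(v,2r)$. So there are fewer than $k$ of them. □

### 3.3. Local flows

Suppose all points are settled. For $v\in V_i$, define
$$\hat r(v)=\min_{v'\in V_i}\bigl(r(v')+dist(v,v')\bigr).$$
Let $\hat p(v)$ be the pivot of the minimizer, with ties broken by name. The minimizer lies in $B(v)$. We have $\hat r(v)\le r(v)$ and $|\hat r(u)-\hat r(v)|\le dist(u,v)$.

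For each power of two $\rho\ge\rho_0=N^{-9}/(8\alpha)$, put
$$\sigma_\rho(v)=\min\Bigl(1,\max\Bigl(0,\frac{\hat r(v)}{\alpha\rho}-1\Bigr)\Bigr),\qquad \tau_\rho(v)=\sigma_\rho(v)-\sigma_{2\rho}(v).$$
If $\sigma_\rho(v)>0$, then $\alpha\rho<\hat r(v)$, so $\pi_\rho(v)$ is determined by $B(v)$. If $\tau_\rho(v)>0$, then also $\hat r(v)<4\alpha\rho$.

A carrier with *label* $(q,q',\rho)$ goes from $q$ to $q'$ and has length $64\alpha\rho$ and volume $\nu/k^4$. Loops are allowed. For all $\rho$, $q$, and $q'$, the *local flow* $loc(v)$ sends

- $\sigma_{2\rho}(v)\,\pi_\rho(v)_q\,\pi_{2\rho}(v)_{q'}$ units on the carrier $(q,q',\rho)$, and
- $\tau_\rho(v)\,\pi_\rho(v)_q$ units on the carrier $(q,\hat p(q),\rho)$.

A carrier of the first kind is supported by a walk through $v$ of length at most $3\alpha\rho$. One of the second kind is supported by a shortest path and a pivot link, of total length at most $8\hat r(q)\le40\alpha\rho$.

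We have $\sigma_{\rho_0}(v)=1$ and $\pi_{\rho_0}(v)=1_v$. Therefore $loc(v)$ is a unit flow from $v$ to the *exit distribution*
$$ex(v)=\sum_{\rho,q}\tau_\rho(v)\,\pi_\rho(v)_q\,1_{\hat p(q)}.$$
It uses $O(\alpha^2L)$ carriers and has at most $2\alpha$ exits. Summing over $\rho<\hat r(v)/\alpha$ gives $\|loc(v)\|\le128\hat r(v)$. For the same reason, each exit is joined to $v$ by a chain of these carriers of length at most $128\hat r(v)$.

Level zero is simpler. A node $w\in V_0$ has one carrier of volume one. It is parallel to the shorter base edge at $w$, has the same length, and is supported by that edge. It is retired when a base edge at $w$ changes length. We let $loc(w)$ be one unit on this carrier, $ex(w)$ the unit vector of its head, and $\hat r(w)$ its length.

**Rule 2.** If all points are settled, bring all local flows up to date. If a required carrier is missing, attempt to buy it.

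### 3.4. Routes

A *request* of level $i\ge1$ is a triple $(q,q',\ell)$, where $q,q'\in V_i\cup\{o\}$ and $\ell$ is a power of two. It comes with a support from $q$ to $q'$ of length at most $\ell$. Its *answer* is the following walk.

- If $q=q'$, the answer is empty.
- Otherwise, if $\ell\le\max(r(q),r(q'))$, the answer is the direct link of length $\ell$ between $q$ and $q'$. This link has volume $2^j\nu_i/k_i$, where $j$ counts the dead direct links with the same ends and length.
- Otherwise, the answer is the pivot link of $q$, then the answer to the request $(p(q),p(q'),16\ell)$ of level $i+1$, then the pivot link of $q'$ in reverse. The new support is the old one extended by the two pivot links, each of length at most $4\ell$.

Here $r(o)=0$, $p(o)=o$, and the pivot link of $o$ is empty. Every link at $o$ has length at least $8N^2$, so the second case never involves $o$. An answer has $O(d)$ links and length $O(16^d\ell)$.

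The *routed* edges are the base edges, the live pivot links, and the live direct links $(u,v)$ of length at most $\max(r(u),r(v))$. Let $e=(u,v)$ be a routed edge of level $i$. In defining its route, we treat an end $v'\notin V_i$ as having $loc(v')=0$, $ex(v')=1_{v'}$, and $\hat r(v')=0$.

Pair positive and negative entries greedily to write
$$ex(u)-ex(v)=\sum_{q,q'}m_{qq'}(1_q-1_{q'}).$$
There are at most $4\alpha$ positive coefficients, and their sum is $\frac12\|ex(u)-ex(v)\|_1$.

Each pair gives a request of level $i+1$, supported by $e$ and the two chains of carriers. Its length is $\ell(e)+128\hat r(u)+128\hat r(v)$, rounded up to a power of two. The *route* of $e$ is
$$R(e)=loc(u)+\sum_{q,q'}m_{qq'}\,answer(q,q')-loc(v).$$
A request is at least as long as the edge that issues it. By induction on the level, direct links therefore have length at least $N^{-9}$, as promised.

**Rule 3.** If all points are settled and no carrier is missing, bring the routes up to date. On meeting a missing direct link, attempt to buy it with the support of its request.

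After every attempt we return to Rule 1. At the start, and after every action of the algorithm, we apply the rules until nothing remains to be done.

Finally, define $\Pi(o)=0$ and
$$\Pi(v)=loc(v)+\sum_q ex(v)_q\,\Pi(q).$$
This is a unit flow from $v$ to $o$ on carriers, and $\|\Pi(v)\|\le128(d+1)N^2$. Write $\Pi(e)=\Pi(u)-\Pi(v)$ for an edge $e=(u,v)$, and $\Pi\beta=\sum_v\beta(v)\Pi(v)$ for a vector $\beta$ on nodes.

LEMMA 3.4. *There is $S=L^{O(1)}$, $S\ge2$, such that the following hold for every routed edge $e$.*

(a) *$R(e)$ is a unit flow between the ends of $e$. It uses at most $S$ links, each a carrier or a routed link of a higher level.*

(b) *Replacing each noncarrier $f$ in $R(e)$ by $\Pi(f)$ gives $\Pi(e)$.*

(c) $\|R(e)\|\le S\ell(e)$.

PROOF. Part (a) follows from the construction. Part (b) holds because $\Pi$ telescopes along each answer.

If $e$ is a base edge or a pivot link, its local flows and requests have length $O(\ell(e))$. Let $e=(u,v)$ be direct. By Lemma 3.2(b), the amounts that $loc(u)$ and $loc(v)$ send at scale $\rho$ differ in total by $O(\alpha\ell(e)/\rho)$. Thus $\|loc(u)-loc(v)\|=O(\alpha^2L\ell(e))$.

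Let $r=\min(\hat r(u),\hat r(v))$. Exits occur only at scales $\rho>r/(4\alpha)$, so
$$\sum m_{qq'}\le\min\bigl(1,O(\alpha^2\ell(e)/r)\bigr).$$
Each request has length $O(\ell(e)+r)$. The answers therefore contribute $O(16^d\alpha^2\ell(e))$ to $\|R(e)\|$. Since $16^d=L^{O(1)}$, part (c) follows. □

LEMMA 3.5. *Fix a node set $X$ and stop the run at any stopping time. Let $A$ be the width of the base edges crossing $X$ at that time. Let $Y$ be the width of all links created so far that cross $X$. Then $\mathbf E[Y]\le L^{O(d)}\,\mathbf E[1+A]$.*

PROOF. Order the kinds of bought links by level, and within a level as direct, spoke, pivot, carrier. There are $4d+1$ kinds. A support uses only base edges, free links, and links of earlier kinds.

A link is struck at most once. A base edge is struck $O(L)$ times, and its width never decreases. Free links have length $8N^2$, so their total width is $O(1)$.

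Let $Y_j$ be the crossing width of the bought links of kind $j$. The run has bounded length, so we may sum Lemma 3.1(b) over its attempts. This gives
$$\mathbf E[Y_j]\le\kappa\,\mathbf E\Bigl[O(L)(1+A)+\sum_{j'<j}Y_{j'}\Bigr].$$
Hence $\mathbf E[Y]\le O(L)(1+\kappa)^{4d+1}\,\mathbf E[1+A]$. □

Fix a power of two $Q=L^{O(d)}$ that is at least $L^4$, at least $S^{d+1}$, and at least the factor in Lemma 3.5. Note that $Q=N^{o(1)}$.

## 4. *The Welding Algorithm*

The algorithm maintains an auxiliary flow $\phi$ on base edges and a flow $x$ on links, both initially zero. Put
$$\gamma=\frac1{64Q},\qquad J=512Q^3,\qquad \xi=\frac1{8QJ}.$$

A link $f$ has a *step* $\delta(f)=\xi\omega(f)$, an integer $j(f)$ that starts at zero, and a *price* $g(f)=\gamma\ell(f)j(f)$. The link *ticks* when $|x(f)-j(f)\delta(f)|\ge\delta(f)$. Then $j(f)$ moves one unit toward $x(f)/\delta(f)$.

When $|j(f)|=J$, or when $f$ has ticked $J^2$ times, the link is *worn out* and we kill it. A dead or retired link keeps its flow forever.

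When $\phi(e)$ reaches $\omega(e)<N^4$, we double $\omega(e)$. When it reaches $\omega(e)=N^4$, we make $e$ a *weld* and fix its width at $N^9$. An unwelded base edge thus satisfies $\omega(e)\le1+2\phi(e)$ and $\ell(e)\ge N^{-4}$. A weld has length at most $N^{-7}$.

The *components* are the connected components of the welds, with directions ignored. Those containing $s$ and $t$ are $C_s$ and $C_t$, and the others are *inner*.

A *move* is a vector $\mu$ on live links, together with a *reward* and a change to $\phi$. There are four types.

| Type | Defined for | $\mu$ | Reward | Change to $\phi$ |
|---|---|---|---|---|
| 1 | an unwelded base edge $e$ | $R(e)$ | $\ell(e)$ | $1_e$ |
| 2 | a weld $e$ | $\pm R(e)$ | $0$ | $\pm1_e$ |
| 3 | a routed link $f$ | $\pm(R(f)-1_f)$ | $0$ | none |
| 4 | a node vector $\beta\ne0$ with sum zero | $-\Pi\beta$ | $0$ | none |

A move is *admissible* if $g\cdot\mu+3\gamma\|\mu\|$ is at most its reward. To *push* it, add $\lambda\mu$ to $x$ and add $\lambda$ times the listed change to $\phi$. Here $\lambda$ is the least positive multiple of $N^{-15}$ that causes a tick or, for type 1, makes $\phi(e)=\omega(e)$. Such a multiple exists because $\mu\ne0$. We then process the ticks, update widths, and apply the rules of Section 3.

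Our moves have entries $O(N^{10})$, and $\delta(f)\ge N^{-3}$. A push therefore overshoots a tick by at most $\delta(f)/2$. In particular,
$$|x(f)|\le2J\delta(f)=\frac{\omega(f)}{4Q}.\tag{1}$$
The definition of the moves also gives
$$\partial\phi=\partial x+\sum\lambda\beta,\tag{2}$$
where the sum is over all pushes of type 4 so far.

Define
$$\Gamma(\beta)=g\cdot\Pi\beta-3\gamma\|\Pi\beta\|.$$
This function is superadditive and positively homogeneous. A move of type 4 is admissible exactly when $\Gamma(\beta)\ge0$.

The algorithm works in *phases*. At the start of a phase, let $\Delta$ be the largest $|b(C)|$ over the inner components, or zero if there are none. If $\Delta=0$, the algorithm stops. Otherwise put $\eta=\Delta/N^9$, choose a node $v_C$ in each inner component, and define
$$\beta_z=z(1_s-1_t)+\sum_{C\text{ inner}}[\,b(C)/\eta\,]\,(1_{v_C}-1_t).$$
The brackets denote rounding toward zero. The sum is fixed for the whole phase, which proceeds as follows.

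(1) While a move of type 1, 2, or 3 is admissible, push it.

(2) If every current inner component has $|b(C)|\le\Delta/2$, end the phase.

(3) By binary search, find the largest integer $z\in[-N^{10},N^{10}]$ with $\Gamma(\beta_z)\ge0$.

(4) Push the move $-\Pi\beta_z$ and return to step (1).

We abandon the run if $C_s=C_t$ or if step (3) fails. Each completed phase at least halves $\Delta$ and merges some components. Thus there are at most $N$ phases.

LEMMA 4.1. *After step (1), the following hold.*

(a) *$\Gamma(\partial1_e)\ge N^{-4}/2$ for every unwelded base edge $e$.*

(b) *$\Gamma(\pm\partial1_e)\ge-N^{-7}$ for every weld $e$.*

(c) *$\Gamma(\pm1_v)\ge-N^3$ for every node $v$.*

(d) *The arcs between distinct components form an acyclic graph on the components.*

PROOF. No move of type 3 is admissible, so every routed link satisfies $|g\cdot R(f)-g(f)|\le6\gamma S\ell(f)$. Apply Lemma 3.4 by downward induction on the level. For a routed link of level $i$, we obtain
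$$|g\cdot\Pi(f)-g(f)|\le6\gamma(S+\dots+S^{d-i+1})\ell(f),\qquad\|\Pi(f)\|\le S^{d-i+1}\ell(f).$$
For a base edge, it follows that $|g\cdot\Pi(e)-g\cdot R(e)|\le12\gamma Q\ell(e)$ and $\|\Pi(e)\|\le Q\ell(e)$. Hence
$$\Gamma(\pm\partial1_e)\ge\bigl(\pm g\cdot R(e)+3\gamma\|R(e)\|\bigr)-18\gamma Q\ell(e).$$
The expression in parentheses exceeds the reward of the corresponding move, and $18\gamma Q<1/2$. This proves (a) and (b).

Part (c) follows from $|g(f)|\le\gamma J\ell(f)$ and the bound on $\|\Pi(v)\|$.

A cycle of components extends to a cycle with at least one unwelded arc and at most $N$ welds, the welds being used in either direction. Superadditivity would give $0=\Gamma(0)\ge N^{-4}/2-N^{-6}>0$. This proves (d). □

For each arc $e$ of $G$, fix a closed set $X_e$ of least slack among those that $e$ enters. Such sets exist because $G$ is acyclic. They depend only on the input.

An *error* occurs if $e$ becomes a weld during a phase in which the slack of $X_e$ is at most $N\eta$. Before the first error, no weld crosses $X^*$. Both $X^*$ and its complement have $b^*$-sum zero. So at the start of a phase, and at termination,
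$$|b^*(C_s)|\le N\Delta,\qquad|b^*(C_t)|\le N\Delta.\tag{3}$$

At the start of a phase, put $z^*=b^*(C_s)/\eta$. Define $\beta^*$ like $\beta_{z^*}$, but without rounding. Then $\eta\beta^*$ and $b^*$ have the same sum on every component throughout the phase, and
$$\|\beta_{\lfloor z^*\rfloor}-\beta^*\|_1\le2N.\tag{4}$$

LEMMA 4.2. *Before the first error, step (3) succeeds and returns $z\ge\lfloor z^*\rfloor$.*

PROOF. Take a solution, divide it by $\eta$, and move supply along welds within components. This gives a vector $h$ with $\partial h=\beta^*$ that is nonnegative on unwelded arcs. After canceling cycles, inequality (3) gives $|h(e)|\le\|\beta^*\|_1/2\le2N^{10}$.

The phase did not end in step (2), so some component has $|\beta^*(C)|>N^9/2$. The unwelded arcs carry at least this much in total. Lemma 4.1 and inequality (4) now give
$$\Gamma(\beta_{\lfloor z^*\rfloor})\ge\frac{N^9}{2}\cdot\frac{N^{-4}}2-N\cdot2N^{10}\cdot N^{-7}-2N\cdot N^3>0.$$

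By inequality (3), $\lfloor z^*\rfloor$ lies in the search interval. The arc $(t,s)$ enters $X^*$, so it is unwelded and $\Gamma(1_t-1_s)>0$. Superadditivity then shows that $\Gamma(\beta_z)$ decreases in $z$, which justifies the binary search. □

LEMMA 4.3. *The amounts $\lambda$ pushed in step (4) during one phase sum to at most one.*

PROOF. Consider any such push. Let $C$ be an inner component with $|b(C)|>\Delta/2$ at that time. No weld crosses $C$, so every base edge crossing $C$ has always had length at least $N^{-4}$. By induction through supports, every link crossing $C$ has length at least $N^{-4}$ too. The total width of these links is at most $N^4W\le N^6$.

Thus, at all times so far, the absolute values of $x$ and $\phi$ on the edges crossing $C$ sum to at most $2N^6$. The number $\beta_z(C)$ does not depend on $z$, and its absolute value is at least $N^9/2-N$. Sum equation (2) over the points with sites in $C$, once at the start of the phase and once after this push. The total amount pushed is at most $4N^6/(N^9/2-N)<1$. □

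THEOREM 4.4. *The probability that a run makes an error is at most $7/N$.*

PROOF. Fix an arc $e$, and write $X=X_e$. The phases in which $X$ has slack at most $N\eta$ form an initial segment of the run. Stop at the end of this segment or at the first error, whichever comes first. In the case of an error, stop just before the width is raised.

Until then no weld crosses $X$. Indeed, such a weld $e'$ would enter $X$, so $X_{e'}$ would have no more slack than $X$, and welding $e'$ would have been an error. Hence $X$ is a union of components.

Since $X$ is closed, $t\in X$ implies $s\in X$. So $\beta_z(X)$ is nondecreasing in $z$. By Lemma 4.2 and inequality (4), each push of type 4 satisfies
$$-\beta_z(X)\le-b^*(X)/\eta+2N\le3N.$$

Let $\Phi$ be the total of $\phi$ on the arcs entering $X$ when we stop. Relations (1) and (2) and Lemma 4.3 give $\Phi\le3N^2+Y/(4Q)$, with $Y$ as in Lemma 3.5. Also $A\le N+2\Phi$. Therefore
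$$\mathbf E[\Phi]\le3N^2+\tfrac14\bigl(1+N+2\,\mathbf E[\Phi]\bigr).$$
Since $\Phi$ is bounded, $\mathbf E[\Phi]\le7N^2$.

If the first error occurs at $e$, then $\Phi\ge N^4$. By Markov's inequality this has probability at most $7/N^2$. Sum over the at most $N$ arcs. □

If the algorithm stops without an error, inequality (3) gives $b^*(C_s)=0$. Hence $F=-b(C_s)$, and $b^*$ is now known.

## 5. *Remaining Details*

We first turn the history of the components into a flow. We then describe how to implement the rules and the pushes.

Let $\Delta_1,\Delta_2,\dots$ be the values of $\Delta$ in the successive phases. Put $\Delta(e)=\Delta_j$ if the ends of the arc $e$ first share a component during phase $j$. Put $\Delta(e)=0$ if they never do. Let $h_0(e)=\Delta(e)/N^9$.

LEMMA 5.1. *If the algorithm stops without an error, there is a solution $h^*$ with $h_0(e)\le h^*(e)\le2N\Delta(e)$ for every arc $e$.*

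PROOF. Suppose $e$ enters a closed set $X$, and $\Delta(e)=\Delta_j$. Then $X$ splits a component at the end of phase $j$, so a weld made by that time enters $X$. That weld was not an error, so the slack of $X$ exceeds $Nh_0(e)$.

There are at most $N$ arcs. Hence the total of $h_0$ on the arcs entering any closed set is at most its slack. Gale's theorem, applied to $b^*-\partial h_0$, gives a solution $h^*\ge h_0$.

At the start of each phase and at termination, the graph of components is acyclic. This holds initially because $G$ is acyclic, and later by Lemma 4.1(d). A solution therefore carries at most $\frac12\sum_C|b^*(C)|\le2N\Delta$ on an arc between components. □

LEMMA 5.2. *If the algorithm stops without an error, a solution can be found in $NL^{O(1)}$ further expected time.*

PROOF. Call the numbers $\Delta_j/2^i$ with $0\le i\le14L$ *thresholds*. Any interval $(T,2T]$ contains $O(L)$ of them. We process the thresholds in decreasing order.

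At threshold $T$, an arc is *old* if $\Delta(e)\ge N^{14}T$, *future* if $\Delta(e)\le T$, and *current* otherwise. The *blocks* are the components at the end of the last phase with $\Delta_j\ge N^{14}T$. If there is no such phase, they are single nodes. The old arcs are exactly the arcs inside blocks.

We maintain $h\ge h_0$, starting from $h=h_0$ and changing only current arcs. The *imbalance* is the sum of $|(b^*-\partial h)(B)|$ over the blocks $B$. We make it at most $5N^2T$ at each threshold.

Replacing $h$ by $h^*$ on the current arcs would leave imbalance at most $4N^2T$, since only future arcs would contribute. So nothing needs to be done if there are no current arcs. If there is a current arc, the preceding threshold is at most $2T$. Blocks only merge, so the imbalance is then at most $10N^2T$.

Minimizing the imbalance is a maximum flow problem from blocks with surplus to blocks with deficit. A current arc has unbounded forward capacity and reverse capacity $h(e)-h_0(e)$. Only blocks incident to current arcs matter.

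Cap all capacities of this problem at $10N^2T$ and round them down to multiples of $T$. The problem has at most $3N$ arcs, so rounding increases the attainable imbalance by at most $6NT\le N^2T$. Solve it by Theorem 2.1. Each arc is current at $O(L^2)$ thresholds, so the total expected time is $NL^{O(1)}$.

At the end, $b^*-\partial h$ sums to zero on every final component. Route it along the forest formed by the welds that merged two components. It remains to show that $h$ stays nonnegative.

Let $e$ be a forest arc welded in phase $j$, and take $T=2\Delta_j/N^{14}$. Each side of $e$ in its tree is a union of blocks for this threshold. After $T$ is processed, the sum of $b^*-\partial h$ on a side has absolute value at most $5N^2T$. Later thresholds change it by at most $N\cdot10N^2\cdot O(L)T$. The correction on $e$ is therefore at most $N^4T\le h_0(e)$ in absolute value. □

*Searches.* We keep the direct links at each point sorted by length. There are $O(L)$ live direct links between any two points. A search for the $k$ nearest points thus takes $k^2L^{O(1)}$ time. Each point lists the stored balls that contain it.

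*Local flows and routes.* The flow $loc(v)$ is determined by the direct and pivot links at the points of $\bigcup_{q\in B(v)}B(q)$. We record these dependencies when Rule 2 recomputes local flows. By Lemma 3.3, a change to one such link invalidates $O(k^2L^2)$ local flows.

The same lemma shows that a carrier occurs in $O(kL)$ local flows, and that a point has $O(kL^2)$ routed links of its own level. Each link lists the routes that use it. We test a move of type 1, 2, or 3 whenever its route or reward changes, or one of its links ticks.

*Moves of type 4.* These can have many nonzero entries, so we push them implicitly. For each point we store the signed amount of $\beta_z$ that starts there or reaches it through exit distributions. We also store $\Pi\beta_z$, $g\cdot\Pi\beta_z$, and $\|\Pi\beta_z\|$. An exit distribution has at most $2\alpha$ entries. Hence changing one entry of $\beta_z$, or one local flow, takes $L^{O(d)}$ time.

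A counter records the total amount pushed by moves of type 4. As long as a carrier's coefficient is unchanged and no other move uses it, its flow is a linear function of the counter. A heap holds the counter value at which each carrier next ticks. We update a carrier's record when its coefficient changes, when another move uses it, and when it ticks or ceases to be live. A push then costs $L^{O(1)}$ per tick.

*Numbers.* Lengths, prices, and auxiliary flows are dyadic rationals with $O(dL)$ bits. The probabilities in attempts are ratios of such numbers. The input capacities enter only through the sums $b(C)$ and Lemma 5.2. All rounded quotients are polynomially bounded integers and are found by binary search. The remaining numbers are linear combinations of capacities with dyadic $O(L)$-bit coefficients.

## 6. *Time Bounds*

We bound the total volume $W$ and then charge the running time to it. Let $K$ be the volume of all worn-out links plus the total volume struck, measured just before each strike. Note that $K\le W$.

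LEMMA 6.1. $W=O(L^2)(N+\nu_1n+K)$.

PROOF. The base edges have volume at most $N+K$. Each changes length $O(L)$ times, so the carriers of level zero have total volume $O(LN)+K$.

Fix a level $i\ge1$. Let $W_i$ be the volume of all its links and $K_i$ the volume of its dead links. Put $Z=\nu_i|V_i|+K_i$, and write $\nu=\nu_i$ and $k=k_i$. We take the four kinds of links in turn.

*Pivot links.* Between deaths of its pivot link, the radius of a point only decreases. In such a period the point receives $O(L)$ pivot links of equal volume. This volume is $\nu$ in the first period, and afterwards is twice that of the link that died. The total is $O(LZ)$.

*Spokes.* A point has at most one live spoke of each length, and spokes are never retired. The total is $O(LZ)$.

*Direct links.* Replacements for dead direct links have volume at most $2K_i$. Every other direct link has volume $\nu/k$. Charge it to the current pivot link of an end $v$ whose radius is at least its length.

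When a pivot link receives its last charge, $v$ is settled. Thus $O(kL)$ of the links charged to it are then live, and the rest are dead. Each pivot link has volume at least $\nu$, so the total is $O(L^2Z)$.

*Carriers.* By the preceding bounds, there are $O(L^2Zk/\nu)$ changes to direct and pivot links. Each invalidates $O(k^2L^2)$ local flows, and each local flow requires $O(\alpha^2L)$ carriers. Any other carrier replaces a dead one. Carriers have volume $\nu/k^4$, so their total is
$$O(L^2Z)\cdot\alpha^2L^3/k+K_i=O(L^2Z).$$

We have shown that $W_i=O(L^2)(\nu_i|V_i|+K_i)$. Each point of $V_{i+1}$ comes with spokes of volume $k_i\nu_i$. Hence
$$\nu_{i+1}|V_{i+1}|\le W_i/\sqrt{k_i}\le W_i/L^3.$$
Sum over the levels and move the resulting term $O(W/L)$ to the left side. □

LEMMA 6.2. *The worn-out links have total volume $O(W/L^3)$.*

PROOF. Consider the following sum over all links ever created:
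$$\Psi=\sum_f\frac{\gamma\ell(f)\,x(f)^2}{2\delta(f)}.$$
View each push as continuous. During a push, the derivative of $\Psi$ in $x(f)$ differs from $g(f)$ by at most $2\gamma\ell(f)$. Along an admissible move $\mu$, the rate of change of $\Psi$ is therefore at most the reward minus $\gamma\|\mu\|$.

Let $var(f)$ be the total variation of $x(f)$ over time. Integration gives
$$\Psi+\gamma\sum_f\ell(f)\,var(f)\le\sum_e\int\ell(e)\,d\phi(e),$$
where each integral covers the time before $e$ is welded.

An unwelded edge takes at most $4L+1$ widths. While its width is $\omega$, its flow grows by at most $\omega$, and its length is at most its final volume divided by $\omega$. The right side is thus at most $(4L+1)W$.

A worn-out link has $|x(f)|\ge J\delta(f)/2$ or $var(f)\ge J^2\delta(f)/2$. In either case it contributes at least $\gamma\xi J^2/8=Q/8$ times its volume to the left side. Since $Q\ge L^4$, the lemma follows. □

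COROLLARY 6.3. $\mathbf E[W]\le NL^{O(1)}$.

PROOF. Lemmas 3.1(a) and 6.2 give $\mathbf E[K]=O(\mathbf E[W]/L^3)$. Substitute this into Lemma 6.1 and use $\nu_1n\le NL^{O(1)}$. The expectations are finite because the run has bounded length. □

LEMMA 6.4. *The algorithm of Section 4 takes $L^{O(d)}(N+W)$ time.*

PROOF. Every edge has volume at least one. Thus there are at most $W$ links and, by Lemma 3.1, at most $W+K\le2W$ attempts.

Consider a level $i\ge1$. By Section 5, a change to one of its links causes $k_i^{O(1)}$ searches, recomputations of local flows, and new requests. The searches and recomputations take $k_i^{O(1)}L^{O(d)}$ time, including the updates to $\Pi\beta_z$. An attempt under Rule 1 or 2 takes $k_i^{O(1)}$ time and creates or kills a link of that level.

The exponents of $k_i$ here do not depend on $c$. Every link of the level has volume at least $\nu_i/k_i^4\ge k_i^{c-4}$. So for large $c$, all this work takes $L^{O(d)}W$ time and produces $L^{O(1)}W$ requests. The same bounds hold at level zero.

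Next we count how often the answer to a fixed request changes. Volumes double after deaths, and $W\le N^2$. Hence a point changes its pivot link $O(L^2)$ times, and a direct link with given ends and length is replaced $O(L)$ times.

If $T_i$ is the largest number of successive answers to a request of level $i$, then $T_i\le O(L^2)(L+T_{i+1})$. Thus $T_i\le L^{O(d)}$. In total, $L^{O(d)}W$ routes are computed, including computations interrupted by attempts under Rule 3. Each computation and each such attempt takes $L^{O(1)}$ time.

A link ticks at most $J^2=L^{O(d)}$ times, so the moves of each route are tested $L^{O(d)}$ times. Each push causes a tick or raises a width, so there are $O(J^2W+NL)$ pushes. Apart from its ticks, a push costs $L^{O(d)}$, including the binary search in step (3).

Finally, keep the inner components in a heap ordered by $|b(C)|$. A component contributes a nonzero term to $\beta_z$ only if $\Delta/N^9\le|b(C)|\le\Delta$. For a fixed component this happens in $O(L)$ phases, and fewer than $2N$ components ever exist. Inserting and removing all these terms takes $NL^{O(d)}$ time. □

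We can now prove the main result.

THEOREM 6.5. *In a directed network with nonnegative real capacities, a strongly polynomial Las Vegas algorithm finds a maximum flow and a minimum cut in expected time*
$$m(\log n)^{O(\log D)},\qquad D=2+\frac{\log n}{\log(2+m/n)}.$$
*This is always at most $m(\log n)^{O(\log\log n)}$. If $m\ge n^{1+\epsilon}$ with $0<\epsilon\le1$, it is at most $m(\log n)^{O(\log(2/\epsilon))}$.*

PROOF. Give a run the time limit $NL^{c'd}$, where $c'$ is a sufficiently large constant. The constants in Corollary 6.3 and Lemma 6.4 do not depend on $c'$. By Markov's inequality, the run reaches the time limit or the volume limit with probability at most $1/4$.

By Lemma 4.2, a run is abandoned for another reason only after an error. Theorem 4.4 then shows that, with probability at least $1/2$, the run stops without an error.

After a completed run, apply the procedure of Lemma 5.2. Its expected time bound holds whether or not there was an error. In $O(m)$ time, check that the resulting flow is feasible and has no augmenting path. If it passes, it is maximum, and the vertices reachable from $s$ in its residual graph give a minimum cut. Otherwise start a new run.

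The expected number of runs is at most two. The bound follows from $N=O(m)$, $L=O(\log n)$, and $d=O(\log D)$. Section 5 shows that all numbers have polynomial size. □

## 7. *Concluding Remarks*

Theorem 6.5 answers the strongly polynomial question of Goldberg and Rao for randomized algorithms. Theorem 2.1 is needed only to construct the flow. Section 4 alone finds the maximum flow value with bounded error probability.

Each of our $d$ levels loses a polylogarithmic factor, and $d=\Theta(\log\log n)$ when $m=O(n)$. We leave open whether sparse networks admit a strongly polynomial $O^*(m)$ bound. The constants in our exponents are large, and we make no claim of practical efficiency.

It would also be interesting to remove the randomness. Outside Theorem 2.1, it is used only to buy links. A deterministic substitute would have to control the width of the links across the sets $X_e$ without knowing these sets.
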